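# Multitasking Bandits: How Large Must the Budget Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multitasking bandit* problem an agent takes $B$ of $K$ actions at each round, sees their rewards and keeps the largest. Greedy algorithms compete with the best fixed set of $N$ actions, even for general submodular rewards, provided that $B=\Omega(N\log T)$ over $T$ rounds. Must the budget really keep growing with the horizon? We show that it need not. For submodular rewards, large $K$ and $T\ge K^2$, the least budget giving regret at most $K$ is $\Theta(N\min\{\log T,\,N\log K\})$. For the maximum reward, approximate inclusion–exclusion shows that $O(N^{3/2}\log K)$ suffices at every horizon, while $\Omega(N\log K)$ is necessary. For $N=2$ the threshold is $\log_2K+O(\log\log K)$. From these sufficient budgets up to about $K/\log K$, the minimax regret is $\Theta(\min\{T,NK/B\})$. We also find, up to constant factors, how quickly the exponent of $K$ in the regret falls as the budget grows.

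# Chapter 1. Introduction

Suppose a stream of tasks is to be handled with a large library of solvers, and each task succeeds if any solver we run on it does. Some small portfolio of $N$ solvers may cover almost every task, but we do not know which. How many solvers must we run in parallel to do as well as that portfolio?

Falck [Fal22] formalized this as the multitasking bandit problem. His Theorem 6.9 and Section 6.4 show that an online greedy algorithm with budget $B=\Omega(N\log T)$ has regret $O(\sqrt{BTK\log K})$ against the best $N$ actions. The logarithm has a simple source: greedy selection leaves a gap of $e^{-B/N}$ at each round, and this is paid $T$ times.

A machine has a fixed number of processors, however, and a lifelong learner has no horizon. We therefore ask whether the $\log T$ belongs to the algorithm or to the problem. It turns out to belong to the problem, but only up to a point, after which the required budget stops growing.

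## 1.1 Contributions and structure

Call the least budget with minimax regret at most $K$ the *critical budget*. After some background in Chapter 2, we prove the following.

- For submodular rewards, a budget of $O(N\min\{\log T,N\log K\})$ gives regret $O(NK/B+N\log K)$ (Chapter 3).
- For the maximum reward, a budget of $O(N^{3/2}\log K)$ gives the same regret at every horizon (Chapter 4).
- The term $NK/B$ is unavoidable, and much smaller budgets force much larger regret (Chapter 5).
- The critical budget for submodular rewards is thereby determined up to constants, and for $N=2$ up to an additive $O(\log\log K)$ (Theorem 6.1).
- At budget $\beta\ln K$, the worst regret over all horizons is $K^{N-\Theta(\min\{\sqrt\beta,N\})}$ for submodular rewards and $K^{N-\Theta(\min\{\beta,N\})}$ for the maximum (Theorem 6.2).

There are two limitations. The upper bounds go through the minimax theorem and are not computationally efficient. For the maximum reward, our bounds on the critical budget match when $N$ is fixed or $T$ is polynomial in $K$, but can differ by a factor $\sqrt N$ otherwise.

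## 1.2 Related work

The greedy algorithm is due to Streeter and Golovin [SG08]. Falck [Fal22] and Falck and Orton [FO22] analysed it against a smaller benchmark. Pasteris et al. [Pas+24] obtain approximation ratio $1-(1-1/N)^B$ with regret $\tilde O(\sqrt{BKT})$ while observing only the maximum. These algorithms are efficient and can use weaker feedback than ours, but they need $B=\Omega(N\log T)$ to remove the approximation factor. At such budgets we replace $\sqrt{BKT}$ by $NK/B+N\log K$.

The case $N=1$ is well understood. Bhaskara et al. [Bha+23] showed that two actions give regret $O(\log K)$ with full feedback. Guan [Gua26] showed that with partial feedback the minimax regret is $\Theta((1-B/K)\min\{T,K/B\})$ for all $2\le B<K$. So a constant budget is enough for $N=1$; we show that this fails for every $N\ge2$.

For $B=N$, Simchowitz, Jamieson and Recht [SJR16] used a parity construction to show that essentially all $\binom KN$ sets must be examined. They asked when low-order statistics can avoid this search. Chapter 4 shows that they always can, given a budget larger by a factor $O(\sqrt N\log K)$.

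## 1.3 Attribution

We use the information-theoretic method of Russo and Van Roy [RV16], with the minimax reduction and square-root potential of Lattimore and Szepesvári [LS19]. Multiplicative comparisons like Lemma 2.4(c) are standard [BS20; Fos+21]. Square-root exploration goes back to [AMS12], and [Bha+23; Gua26] pay for learning with the surplus from extra actions.

Lemma 3.5 and the instance in Theorem 5.3(c) adapt ideas from offline submodular maximization [NWF78; NW78]. The polynomial method of Chapter 4 comes from [LN90; KLS96].

## 1.4 Notation

| Symbol | Meaning |
|---|---|
| $\mathscr A$, $K$ | Action set and its size |
| $T$, $B$, $N$ | Horizon, budget and benchmark size, with $2\le N\le K$ |
| $f(a\mid A)$ | Marginal gain $f(A\cup\{a\})-f(A)$ |
| $f\vert_A$ | Restriction of $f$ to the subsets of $A$ |
| $H$ | $N\ln(eK/N)$, an upper bound on $\ln\binom KN$ |
| $\Lambda$ | $\ln(10NK)$ |

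# Chapter 2. Background: Regret and Information

**Definition 2.1** (The game). A *job* is a monotone submodular function $f:2^{\mathscr A}\to[0,1]$. It is a *max job* if $f(\emptyset)=0$ and $f(A)=\max_{a\in A}r(a)$ for some rewards $r(a)\in[0,1]$. An adversary fixes jobs $f_1,\dots,f_T$ in advance. At round $t$ the learner plays a set $A_t$ of at most $B$ actions, earns $f_t(A_t)$ and observes $f_t|_{A_t}$.

For max jobs this is the partial feedback multitasking problem of [Fal22]. For general jobs it is the semi-bandit model of [FO22], restricted to set functions.

**Definition 2.2** (Minimax regret). Let
$$\mathrm{Reg}(T,B):=\inf_{\text{policies}}\ \sup_{f_1,\dots,f_T}\ \max_{|S|=N}\ \mathbb E\sum_{t=1}^T\big(f_t(S)-f_t(A_t)\big).$$
The *critical budget* $B^\star$ is the least $B$ with $\mathrm{Reg}(T,B)\le K$. Subscripts "sub" and "max" indicate the class of jobs, so $\mathrm{Reg}_{\max}\le\mathrm{Reg}_{\rm sub}$.

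It is enough to play well against a known prior.

**Lemma 2.3.** *Suppose that for every finitely supported law of $(S,f_1,\dots,f_T)$ with $|S|=N$, some policy has $\mathbb E\sum_t(f_t(S)-f_t(A_t))\le R$. Then $\mathrm{Reg}(T,B)\le R$.*

*Proof.* See Appendix A. □

Now fix such a prior and a round, and condition on the past. Write $f$ for the current job, and define
$$F:=\mathbb Ef,\qquad \rho(A):=\mathbb E[f(S)-f(A)],\qquad \pi_J:=\mathbb P(J\subseteq S).$$
Let $I(A)$ be the mutual information between $S$ and $f|_A$. To measure what $f|_A$ says about the particular event $J\subseteq S$, put
$$d_J(A):=\sum_o\Big(\sqrt{\mathbb P(J\subseteq S,\ f|_A=o)}-\sqrt{\pi_J\,\mathbb P(f|_A=o)}\Big)^2 .$$
We write $\pi_a$ and $d_a$ when $J=\{a\}$.

**Lemma 2.4.** *For all sets $J$ and $A$:*

*(a) $d_J(A)$ is nondecreasing in $A$. It is at most the mutual information between $\mathbb 1_{J\subseteq S}$ and $f|_A$, and hence at most $I(A)$.*

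*(b) If $\pi_J>0$, observing $f|_A$ decreases $\sqrt{\pi_J}$ by $d_J(A)/(2\sqrt{\pi_J})$ in expectation.*

*(c) Let $Y\in[0,1]$ be a function of $f|_A$, and put $u=\mathbb E[Y\mathbb 1_{J\subseteq S}]$ and $v=\pi_J\,\mathbb EY$. For every $\theta\in(0,1]$,*
$$|u-v|\le\theta\min\{u,v\}+\frac2\theta\,d_J(A).$$

*Proof.* The quantity $d_J(A)$ is $\pi_J$ times the squared Hellinger distance between the conditional and unconditional laws of $f|_A$. This distance obeys data processing and is at most the relative entropy, which gives (a).

If $\pi'_J$ is the updated probability, expanding the square gives $d_J(A)=2\pi_J-2\sqrt{\pi_J}\,\mathbb E\sqrt{\pi_J'}$, which is (b).

The triangle inequality in $\ell_2$ gives $|\sqrt u-\sqrt v|\le\sqrt d$, where $d=d_J(A)$. Hence $|u-v|\le2\sqrt{d\min\{u,v\}}+d$, and AM–GM gives (c). □

Part (c) lets us replace the true $S$ by an independent guess. The price is a small relative error and a term that we recover as information.

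# Chapter 3. A Budget That Stops Growing

## 3.1 A new algorithm

The usual analysis of greedy selection starts from a gap of $1$ and shrinks it to $1/T$. We will instead start from a gap proportional to the information gained in the round. The total information is finite, so only the constant of proportionality has to be shrunk, and that constant does not involve $T$.

> **Algorithm 1: GP$(m,n,b)$ ("greedy with probes")**
>
> *Input: a prior, and integers $m\ge1$ and $n,b\ge0$.*
>
> At each round, condition on the past and start from the empty set.
>
> 1. Make $m$ *wide steps*, each adding the set of at most $2N$ actions that increases $F$ most.
> 2. Make $n$ *narrow steps*, each adding the single action that increases $F$ most. Call the result $\hat A$.
> 3. Choose $G$ with $|G|\le2N$ to maximize $I(\hat A\cup G)$.
> 4. Draw a set $G'$ of at most $b$ actions that contains each $a$ with probability $q_a:=\min\{1,\,b\sqrt{\pi_a/(NK)}\}$.
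> 5. Play $\hat A\cup G\cup G'$.

Since $\sum_a\pi_a=N$, we have $\sum_a\sqrt{\pi_a}\le\sqrt{NK}$ and so $\sum_aq_a\le b$. Thus $q$ is an average of indicator vectors of sets of size at most $b$, and step 4 is possible. The budget used is at most $2N(m+1)+n+b$.

Write $I:=I(\hat A\cup G)$ and $D:=\sum_ad_a(\hat A\cup\{a\})$. Lemma 2.4(a) and the choice of $G$ give
$$d_J(A\cup W)\le I\qquad\text{for all }J,\text{ whenever }A\subseteq\hat A\text{ and }|W|\le2N.\tag{3.1}$$
Both quantities have bounded totals over the rounds.

**Lemma 3.1.** *We have $\mathbb E\sum_tI_t\le H$. If $b\ge1$, then $\mathbb E\sum_tD_t\le H+2NK/b$.*

*Proof.* The entropy of $S$ starts at most $H$ and falls by at least $I_t$ in expectation at round $t$. This proves the first claim.

For the second, note that no concave function of $\pi_a$ increases in expectation. Split the terms of $D_t$ according to $q_a$.

If $q_a=1$, Lemma 2.4(a) bounds $d_a(\hat A\cup\{a\})$ by the expected fall in the binary entropy of $\pi_a$. By concavity these entropies initially sum to at most $H$.

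If $0<q_a<1$, parts (a) and (b) show that $\sqrt{\pi_a}$ falls in expectation by at least
$$q_a\,\frac{d_a(\hat A\cup\{a\})}{2\sqrt{\pi_a}}=\frac{b\,d_a(\hat A\cup\{a\})}{2\sqrt{NK}}.$$
Initially $\sum_a\sqrt{\pi_a}\le\sqrt{NK}$, so these terms total at most $2NK/b$. Terms with $q_a=0$ vanish. □

The first wide step supplies the starting point.

**Lemma 3.2.** *The set $A$ produced by the first wide step has $\rho(A)\le8K^NI$.*

*Proof.* Let $U$ and $V$ range over $N$-sets. By symmetry,
$$w:=\sum_{U,V}\pi_U\pi_V\big(F(U\cup V)-F(U)\big)=\sum_{U,V}\pi_U\pi_V\big(F(U\cup V)-F(V)\big).$$
On the event $S=V$,
$$f(S)-f(U)=\big[f(U\cup V)-f(U)\big]-\big[f(U\cup V)-f(V)\big].$$
Both brackets lie in $[0,1]$ and are functions of $f|_{U\cup V}$. Apply Lemma 2.4(c) to each, with $J=V$ and $\theta=1/2$, and use (3.1). Summing over $V$ and averaging over $U$ gives
$$\sum_U\pi_U\,\rho(U)\le\tfrac32w-\tfrac12w+8K^NI .$$
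Subtracting $w$ gives $\sum_{U,V}\pi_U\pi_V\,\rho(U\cup V)\le8K^NI$. The wide step does at least as well as this average. □

Narrow steps then shrink the gap geometrically.

**Lemma 3.3.** *Let $\theta\in(0,1]$, and suppose the current set has $\rho\le x$ with $x\ge0$. After $n$ further narrow steps,*
$$\rho\le\Big(1-\frac1{(1+\theta)N}\Big)^nx+\frac{2D}\theta .$$

*Proof.* For $A\subseteq\hat A$, monotonicity, submodularity and Lemma 2.4 give
$$\rho(A)\le\sum_a\mathbb E\big[\mathbb 1_{a\in S}\,f(a\mid A)\big]\le(1+\theta)N\max_aF(a\mid A)+\frac{2D}\theta .$$
A narrow step lowers $\rho$ by $\max_aF(a\mid A)$. So the new value of $\rho-2D/\theta$ is at most $1-1/((1+\theta)N)$ times the old one. □

**Theorem 3.4.** *Let $L=\ln\min\{T,8K^N\}$. If $B\ge4N(L+3)$, then*
$$\mathrm{Reg}_{\rm sub}(T,B)\le\frac{8NK}B+4H .$$

*Proof.* Take $m=1$, $n=\lceil2NL\rceil$ and $b=B-4N-n\ge B/2$. Lemmas 3.2 and 3.3, with $\theta=1$, give
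$$\rho(\hat A)\le e^{-L}\min\{1,8K^NI\}+2D\le\frac1T+I+2D .$$
Adding $G$ and $G'$ cannot lower the reward. Sum over rounds using Lemma 3.1, and apply Lemma 2.3. □

## 3.2 Further wide steps

While the gap is much larger than $I$, we can afford to condition on all but $j$ members of $S$. Greedy selection then converges as if the benchmark had size $j$.

**Lemma 3.5.** *There is a constant $C_N$ such that, for $1\le j\le N$, each wide step from $A$ to $A'$ satisfies*
$$\rho(A')\le\max\big\{e^{-N/(4j)}\rho(A),\ C_NK^{N-j+1}I\big\}.$$

*Proof.* Choose $\theta\in(0,1/2]$, depending only on $N$, so that $e^{-N/(2j)}+2\theta\le e^{-N/(4j)}$ for all $j\le N$. Put $\eta=4K^{N-j+1}I/\theta$. If $\rho(A)<\eta/\theta$, the claim holds with $C_N=4/\theta^2$. So assume $\eta\le\theta\rho(A)$.

For each set $J$ of size $N-j$, let $A_J^i$ be the result of $i$ narrow steps from $A\cup J$. Define the weighted average gain
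$$g_i:=\binom Nj^{-1}\sum_J\pi_J\big(F(A_J^i)-F(A)\big).$$
The weights sum to one, and $0\le g_0\le g_1\le\cdots$. Since $|A_J^N\setminus A|\le2N$, the wide step gains at least $g_N$.

On the event $J\subseteq S$,
$$f(S)-f(A)\le\big[f(A_J^i)-f(A)\big]+\sum_{a\in S\setminus J}f(a\mid A_J^i).$$
For $i<N$, apply Lemma 2.4(c) to the bracket with the set $J$ and parameter $\theta$. Apply it to each summand with the set $J\cup\{a\}$ and parameter $1$. By (3.1), the additive errors total at most $(2/\theta+2K)I$ for each $J$. Summing over $J$ and using $\sum_{a\notin J}\pi_{J\cup\{a\}}=j\pi_J$, we obtain
$$\rho(A)-\eta\le(1+\theta)g_i+2j(g_{i+1}-g_i).$$
Put $R=(1-2\theta)\rho(A)$. Dividing by $1+\theta$ gives $R-g_i\le2j(g_{i+1}-g_i)$, and hence $g_N\ge(1-e^{-N/(2j)})R$. Therefore $\rho(A')\le(e^{-N/(2j)}+2\theta)\rho(A)$. □

# Chapter 4. Maximum Rewards

The same algorithm converges much faster on max jobs. The gain from adding $N$ actions is then the measure of a union, and a union is nearly determined by its intersections of order about $\sqrt N$. We use the following explicit form of that known fact.

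**Lemma 4.1.** *Let $k$ be an integer with $3\sqrt N\le k<N$, and let $\delta=\frac16e^{-k^2/(4N)}$. There is a polynomial $P(x)=\sum_{j=1}^kc_j\binom xj$ with $|c_j|\le2^j$ and $|P(i)-1|\le\delta$ for $i=1,\dots,N$.*

*Proof.* See Appendix A. □

**Lemma 4.2.** *For max jobs and integers $3\sqrt N\le k<N$, each wide step from $A$ to $A'$ satisfies*
$$\rho(A')\le\max\big\{e^{-k^2/(4N)}\rho(A),\ (10NK)^kI\big\}.$$

*Proof.* Let $J$ range over sets of size $1,\dots,k$, and put
$$Y_J:=\Big(\min_{a\in J}r(a)-f(A)\Big)_+ .$$
This is a function of $f|_{A\cup J}$. For any $N$-set $U$,
$$\sum_{J\subseteq U}c_{|J|}Y_J=\int_{f(A)}^1P\big(\#\{a\in U:r(a)>\tau\}\big)\,d\tau .$$
By Lemma 4.1, this lies between $1-\delta$ and $1+\delta$ times $f(A\cup U)-f(A)$.

Now compare the gain from the true $S$ with the gain from an independent guess:
$$\Delta:=\mathbb E[f(A\cup S)-f(A)],\qquad \Delta':=\sum_{|U|=N}\pi_U\big(F(A\cup U)-F(A)\big).$$
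With $u_J=\mathbb E[Y_J\mathbb 1_{J\subseteq S}]$ and $v_J=\pi_J\,\mathbb EY_J$, the approximation gives
$$(1-\delta)\Delta-(1+\delta)\Delta'\le\sum_Jc_{|J|}(u_J-v_J)\le2^k\sum_J|u_J-v_J| .$$
There are at most $K^k$ sets $J$. At most $N^k$ of them lie in $S$, and each of those has $Y_J\le f(A\cup S)-f(A)$. Hence $\sum_Ju_J\le N^k\Delta$. Lemma 2.4(c) with $\theta=\delta/(2N)^k$, together with (3.1), bounds the right-hand side by
$$\delta\Delta+\frac2\delta(4NK)^kI .$$
It follows that $\Delta'\ge(1-3\delta)\Delta-\frac2\delta(4NK)^kI$. The wide step gains at least $\Delta'$, and $\Delta\ge\rho(A)$, so
$$\rho(A')\le3\delta\rho(A)+\frac2\delta(4NK)^kI\le\tfrac12e^{-k^2/(4N)}\rho(A)+\tfrac12(10NK)^kI .$$
The last inequality uses $1/\delta\le6e^{k/4}$ and $k>9$, both of which follow from $3\sqrt N\le k<N$. □

High degrees contract quickly but stop early, so the analysis lowers the degree as the gap closes.

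**Theorem 4.3.** *If $B\ge32N^{3/2}\Lambda$, then for every $T$,*
$$\mathrm{Reg}_{\max}(T,B)\le\frac{8NK}B+3H .$$

*Proof.* Let $k_0=\lceil3\sqrt N\rceil\le4\sqrt N$. By Lemma 3.2, the first wide step gives $\rho\le e^{N\Lambda}I$.

For $k_0\le k<N$, Lemma 4.2 shows that $\lceil4N\Lambda/k\rceil\le5N\Lambda/k$ wide steps improve the bound $e^{2k\Lambda}I$ to $e^{k\Lambda}I$. Apply this to those of $k_0,2k_0,4k_0,\dots$ that are below $N$, in decreasing order. After $m\le1+10N\Lambda/k_0$ wide steps in total, we have $\rho\le e^{k_0\Lambda}I$. If $k_0\ge N$, the first step already gives this.

Now make $n=\lceil2Nk_0\Lambda\rceil$ narrow steps. Lemma 3.3 with $\theta=1$ gives $\rho(\hat A)\le I+2D$. Finally,
$$2N(m+1)+n\le4N+1+\big(\tfrac{20}3+8\big)N^{3/2}\Lambda\le16N^{3/2}\Lambda ,$$
so we may take $b\ge B/2$. Lemmas 3.1 and 2.3 finish the proof. □

# Chapter 5. Lower Regret Bounds

## 5.1 The cost of search

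We first repeat the usual hidden-action argument (see [Gua26]) $N$ times.

**Proposition 5.1.** *If $B\le K/2$, then $\mathrm{Reg}_{\max}(T,B)\ge\frac18\min\{T,NK/B\}$.*

*Proof.* Use $N$ phases of $\ell=\lfloor K/(2B)\rfloor\ge K/(4B)$ rounds, followed by zero rewards. In each phase, one fresh uniformly random action has reward $1$ and all others have reward $0$.

While its feedback is zero, the learner tries at most $\ell B\le K/2$ actions in a phase. So with probability at least $1/2$ it earns nothing in that phase. The best $N$-set earns $\min\{T,N\ell\}$ in total. □

**Corollary 5.2.** *Under the hypothesis of Theorem 3.4 or Theorem 4.3, if also $B\le K/\ln(eK)$, the corresponding minimax regret is $\Theta(\min\{T,NK/B\})$.*

*Proof.* Here $H\le NK/B$ and $B\le K/2$, and regret never exceeds $T$. □

## 5.2 Hidden combinations

At smaller budgets the adversary can hide a perfect set that stays invisible until $k$ of its members are played together.

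**Theorem 5.3.** *Write $\tau_k:=\min\big\{T,\big\lfloor\frac12\binom Nk^{-1}(K/B)^k\big\rfloor\big\}$. For $1\le B\le K$:*

*(a) $\mathrm{Reg}_{\max}(T,B)\ge\frac12\,2^{-B}\,\tau_N$;*

*(b) $\mathrm{Reg}_{\max}(T,B)\ge\frac12\,e^{-2B/N}\,\tau_2$;*

*(c) $\mathrm{Reg}_{\rm sub}(T,B)\ge\frac12\,e^{-B/j}\,\tau_{N-j+1}$ for each $1\le j<N$.*

*Proof.* In each case we construct a law $P_0$ on jobs, and a law $P_S$ for each $N$-set $S$, with three properties:

1. Under $P_0$, we have $\mathbb Ef(A)\le1-\varepsilon$ whenever $|A|\le B$.
2. Under $P_S$, we always have $f(S)=1$.
3. If $|A\cap S|<k$, then $f|_A$ has the same law under $P_S$ and $P_0$.

These imply regret at least $\varepsilon\tau_k/2$. To see this, choose $S$ uniformly and draw jobs independently from $P_S$. Couple the run with a run on $P_0$ until the learner first plays $k$ members of $S$ together. The sets played on $P_0$ are independent of $S$, so each contains $k$ members of $S$ with probability at most $\binom Nk(B/K)^k$.

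Thus, for each $t\le\tau_k$, with probability at least $1/2$ none of $A_1,\dots,A_t$ contains $k$ members of $S$. In that case round $t$ costs at least $\varepsilon$ in expectation. By property 2, no round has negative regret against $S$.

It remains to give the constructions.

(a) We use the parity instance of [SJR16]. Under $P_0$ the rewards are independent fair bits. Under $P_S$ they are conditioned to have odd sum on $S$. Take $k=N$ and $\varepsilon=2^{-B}$.

(b) Under $P_0$ the rewards are independent $\mathrm{Bern}(1/N)$ variables. Under $P_S$, exactly one uniformly random member of $S$ has reward $1$, independently of the rewards outside $S$, whose law is unchanged. Take $k=2$ and $\varepsilon=(1-1/N)^B\ge e^{-2B/N}$.

(c) Let $k=N-j+1$ and $q=j/(j+1)$. Use the deterministic jobs
$$f_0(A)=1-q^{|A|},\qquad f_S(A)=1-q^{|A\setminus S|}\,u(|A\cap S|),$$
where
$$u(i)=\begin{cases}q^i&\text{if }i\le k-1,\\ q^{k-1}(N-i)/j&\text{if }k-1\le i\le N.\end{cases}$$
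Since $q^{k-2}-q^{k-1}=q^{k-1}/j$, the sequence $u$ is decreasing and convex, with $u(N)=0$.

Put $i=|A\cap S|$ and $l=|A\setminus S|$. The marginal gains of $f_S$ are $q^l(u(i)-u(i+1))$ inside $S$ and $(1-q)q^lu(i)$ outside it. Both are nonnegative and nonincreasing in $i$ and $l$, so $f_S$ is a job. The three properties hold with $\varepsilon=q^B\ge e^{-B/j}$. □

# Chapter 6. The Budget–Regret Trade-off

## 6.1 The critical budget

**Theorem 6.1.** *Suppose $K\ge N^{20}$, $K$ exceeds an absolute constant, and $T\ge K^2$. Then, with absolute implied constants,*
$$B^\star_{\rm sub}=\Theta\big(N\min\{\log T,\ N\log K\}\big)$$
*and*
$$\Omega(N\log K)\le B^\star_{\max}\le O\big(N\min\{\log T,\ \sqrt N\log K\}\big).$$
*For $N=2$, both critical budgets equal $\log_2K+O(\log\log K)$.*

*Proof.* *Upper bounds.* The budgets in Theorems 3.4 and 4.3 are at least $16N$, and $4H\le K/2$. So both give regret at most $K$.

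*Lower bounds.* Any $B\le N^2\ln K$ satisfies $4B\le K^{1/5}$ and $NB\le K^{1/5}$. In Theorem 5.3(c) take $j=\lceil N/2\rceil$, so that $k=\lfloor N/2\rfloor+1$ and $2\binom Nk\le4^k$. Put $L'=\ln\min\{T,K^k\}\ge2\ln K$. If $B\le NL'/10$, then
$$\mathrm{Reg}_{\rm sub}\ge\tfrac14e^{-2B/N}e^{4L'/5}\ge\tfrac14e^{3L'/5}>K .$$
Similarly, if $B\le(N/5)\ln K$, then Theorem 5.3(b) gives $\mathrm{Reg}_{\max}\ge\frac14K^{6/5}>K$.

*The case $N=2$.* Theorem 5.3(a) gives regret above $K$ whenever $B\le\log_2K-3\log_2\log_2K$.

For the upper bound, make one wide step and $n$ narrow steps. Lemmas 3.2 and 3.3, with $\theta=1/n$, give
$$\rho\le8eK^22^{-n}I+2nD,\tag{6.1}$$
because the contraction factor is at most $(1+\theta)/2$. Take $n=\lceil\log_2K\rceil$, and follow with $n'=O(\log n)$ further narrow steps, where $(3/4)^{n'}\le n^{-2}$. Lemma 3.3 with $\theta=1$ now gives $\rho\le8eKI/n^2+4D$. With $b=32$, Lemmas 3.1 and 2.3 bound the regret by $K/2+o(K)$. □

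## 6.2 The exponent of $K$

At any fixed budget, Theorem 5.3(a) forces regret of order $K^N$ over long horizons. We now measure how much of this exponent a logarithmic budget removes.

**Theorem 6.2.** *Fix $N\ge2$ and $\beta\ge1$. Let $B=\lfloor\beta\ln K\rfloor$, and define $\sigma$ by $\sup_T\mathrm{Reg}(T,B)=K^{N-\sigma}$. For all $K$ large enough in terms of $N$ and $\beta$,*
$$\sigma_{\rm sub}=\Theta\big(\min\{\sqrt\beta,\,N\}\big),\qquad \sigma_{\max}=\Theta\big(\min\{\beta,\,N\}\big),$$
*with absolute implied constants. For $N=2$, both tend to $\min\{\beta\ln2,\,1\}$ as $K\to\infty$.*

*Proof.* We suppress additive terms that vanish as $K\to\infty$.

*Upper bounds on $\sigma$.* Proposition 5.1 gives $\sigma\le N-1$ for both classes. Theorem 5.3(a) gives $\sigma_{\rm sub}\le\sigma_{\max}\le\beta\ln2$. If $j=\lceil\sqrt\beta\rceil<N$, Theorem 5.3(c) gives $\sigma_{\rm sub}\le j-1+\beta/j\le2\sqrt\beta$. Otherwise $N-1<\sqrt\beta$, and the first bound suffices.

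*Lower bounds on $\sigma$.* Run Algorithm 1 with $m=\lfloor B/(2N)\rfloor-1$ and $n=b=0$. Lemmas 3.1, 3.2 and 3.5 give
$$\sigma_{\rm sub}\ge\min\{\beta/(8j),\ j-1\}\qquad(1\le j\le N).$$
Taking $j=\min\{N,\lceil\sqrt\beta\rceil+1\}$ yields $\sigma_{\rm sub}\ge\frac1{24}\min\{\sqrt\beta,N\}$.

For max jobs with $N\ge36$, use Lemma 4.2 with $k=\lceil N/2\rceil$ instead. It gives $\sigma_{\max}\ge\min\{\beta/32,\lfloor N/2\rfloor\}$. For $N<36$, the bound $\sigma_{\max}\ge\sigma_{\rm sub}\ge1/24$ suffices.

Finally, for $N=2$, use (6.1) with $n=B-9$ and $b=1$. The regret is $O(K^22^{-B}\log K+BK)$, which matches the upper bounds on $\sigma$. □

# Chapter 7. Discussion and Future Work

## 7.1 Conclusions

For general submodular jobs, the budget $\Theta(N\log T)$ of [Fal22] is necessary for regret at most $K$ until the horizon reaches $K^{\Theta(N)}$. After that, no increase is needed. For multitasking bandits, the budget that greedy selection needs at horizon $K^{O(\sqrt N)}$ already serves for every horizon. So although the two problems share the offline greedy ratio $1-1/e$, their long-run critical budgets differ by a factor $\Omega(\sqrt N)$.

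## 7.2 Future work

- Is $B^\star_{\max}=O(N\log K)$ at every horizon? Lemma 4.1 has no analogue at degree $o(\sqrt N)$ [LN90], so a proof would need another idea.
- What is the leading constant of the critical budget for $N\ge3$?
- Can regret $O(NK/B)$ be attained in polynomial time at budget $O(N\log T)$?

# Appendix A. Full Proofs

## Proof of Lemma 2.3

A policy assigns to each history a distribution on the finitely many playable sets. The space of policies is therefore a product of simplices, and is compact.

For fixed $z=(S,f_1,\dots,f_T)$, only finitely many histories can occur. So the expected regret against $S$ is continuous in the policy, and the policies for which it is at most $R$ form a closed set $C_z$.

Restrict the adversary to finitely many choices of $z$. The game is then finite. By the hypothesis and von Neumann's minimax theorem, some mixture of deterministic policies has regret at most $R$ against each choice. Its conditional probabilities define a policy lying in all the corresponding sets $C_z$. By compactness, some policy lies in every $C_z$. □

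## Proof of Lemma 4.1

We use the discrete Chebyshev polynomials [Sze75, Section 2.8]. With $\nabla g(x):=g(x+1)-g(x)$, they are
$$t_j(x)=j!\,\nabla^j\left[\binom xj\binom{x-N}j\right],\qquad0\le j<N .$$
The polynomial $t_j$ has degree $j$. The family is orthogonal on $\{0,\dots,N-1\}$, with
$$\sum_{x=0}^{N-1}t_j(x)^2=\frac N{2j+1}\prod_{l=1}^j(N^2-l^2).$$
The bracket vanishes at $x=0,\dots,j-1$, so $|t_j(-1)|=\prod_{l=1}^j(N+l)$.

Let $p_j(x)$ be $t_j(x-1)$ scaled to have unit norm on $\{1,\dots,N\}$, and put
$$Z_j:=\prod_{l=1}^{j+1}\frac{N+l}{N+1-l},\qquad Z_{-1}:=1 .$$
Then
$$p_j(0)^2=\frac{2j+1}N\prod_{l=1}^j\frac{N+l}{N-l}=Z_j-Z_{j-1}.$$
Consequently $E:=(Z_k-1)^{-1}\sum_{j=0}^kp_j(0)\,p_j$ satisfies
$$E(0)=1,\qquad\sum_{i=1}^NE(i)^2=\frac1{Z_k-1}.$$
Apply $\ln\frac{1+y}{1-y}\ge2y$ to each factor of $Z_k$, with $y=(l-\frac12)/(N+\frac12)$. This gives
$$\ln Z_k\ge\frac{(k+1)^2}{N+1/2}\ge\frac{k^2}N=:s .$$
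Since $s\ge9$, we have $e^s-1\ge36e^{s/2}$. Hence $|E(i)|\le\frac16e^{-s/4}=\delta$ for $i=1,\dots,N$.

Take $P=1-E$, which has degree at most $k$ and vanishes at $0$. Its coefficient $c_j=\nabla^jP(0)$ is a $j$th difference of values in $[0,2]$, so $|c_j|\le2^j$. □
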